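\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\vh}{\bm h}
\newcommand{\vp}{\bm p}
\newcommand{\vz}{\bm z}
\newcommand{\tn}[1]{\left|#1\right|_{\T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mass}{mass}
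\DeclareMathOperator{\Fit}{Fit}
\DeclareMathOperator{\Locate}{Locate}
\DeclareMathOperator{\Unwrap}{Unwrap}

\title{Blind Super-resolution of Point Sources via Explicit Subspaces:\\ Almost Linear Sample Complexity without Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct an explicit $s$-dimensional subspace of point spread functions for which every configuration of $r$ point sources with separation $\Delta$ can be stably recovered from $(sr+1/\Delta)^{1+o(1)}$ samples. The exponent is optimal. Earlier guarantees of this order need a random subspace, and coherence arguments stop at $sr^2$ samples. Recovery is performed by a deterministic hard thresholding method that converges linearly from zero. The case $s=1$ gives explicit partial Fourier matrices, and a deterministic sparse Fourier transform on every cyclic group, with almost linear rather than quadratic dependence on the sparsity.
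\end{abstract}

\section{Introduction}

In blind super-resolution one observes
\begin{equation}\label{eq:model}
\bm y[j]=\sum_{k=1}^r d_k e^{-2\pi\imath j\tau_k}\bm g_k[j],\qquad j=0,\dots,n-1,
\end{equation}
and looks for the locations $\tau_k$ together with the scaled point spread functions $d_k\bm g_k$. The usual hypothesis is that all $\bm g_k$ lie in the range of a known matrix $\bm B\in\C^{n\times s}$. Write $d_k\bm g_k=\bm B\vh_k$ and $\bm a_\tau=(e^{-2\pi\imath j\tau})_{0\le j<n}$. Then \eqref{eq:model} becomes
\begin{equation}
\bm y=\cA(\bm X^\natural),\qquad \bm X^\natural=\sum_{k=1}^r\vh_k\bm a_{\tau_k}^{\mathsf T},\qquad \cA(\bm X)[j]=(\bm B\bm X)[j,j].
\end{equation}

Zhu, Chen and Gao \cite{ZCG} gave a linear convergence guarantee for a fast hard thresholding method when $\bm B$ is random and $n\gtrsim\kappa^2s^2r^2\log^2(sn)$, where $\kappa$ is a condition number. In their example and their experiments, each row of $\bm B$ is drawn at random from the rows of a DFT matrix $\bm F\in\C^{s\times s}$. Only the \emph{order} of the rows is then random. It acts as a switch: at time $j$ it selects which of the $s$ rows of $\bm F\bm X^\natural$ is observed. This suggests a concrete question. Can a good order be written down, so that the recovery theory needs no probability at all? When the subspace is a design choice, as with spreading codes or switched sensor arrays, it is fixed once for all signals, and we know of no efficient test that certifies a random draw near $n=sr$.

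Exact recovery alone is easy. One can repeat each row of $\bm F$ on $n/s\ge 2r$ consecutive indices and apply Prony's method to each block. This gives up a factor $s$ in resolution: for sources at distance $\Delta$, noise is amplified exponentially in $r$ unless $n\gtrsim s/\Delta$. Arguments based on coherence keep the resolution but meet the square-root bottleneck, which here means $n\gtrsim sr^2$.

We construct an explicit order for which
\[
n=(sr+1/\Delta)^{1+o(1)}
\]
samples suffice, for all signals simultaneously and with optimal noise amplification up to a factor $n^{o(1)}$. We also give a deterministic decoder, Hard Thresholding via Explicit Hashing (HT-EH), that converges linearly without any condition on the $\vh_k$.

The idea is as follows. Samples on a generalized arithmetic progression with steps $\alpha_0,\dots,\alpha_{m-1}$ allow the sources to be sorted into buckets according to the leading digits of $\alpha_i\tau \bmod 1$. Because of carries, these digits are not linear functions over a finite field, so the known algebraic expanders do not apply. They do form an error-correcting code of nearly optimal distance, and Trevisan's extractor only needs to read a few symbols of such a code. This produces $n^{o(1)}$ progressions that isolate most points of every separated set. Progressions have small difference sets, so each of them has $s$ disjoint translates in a short interval, one for each row of $\bm F$.

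\textbf{Related works:}
For random $\bm B$, about $sr$ samples suffice up to logarithms, by atomic norm minimization \cite{YTW} or by the vectorized Hankel lift \cite{CGMW}. Nonconvex methods for the same random model are studied in \cite{ZCG,MC,LCZ}. For deterministic block dictionaries, block coherence certifies only $r\lesssim\sqrt{n/s}$ blocks \cite{EKB,CTX}, and the better bounds of \cite{BDC} require a random support. The explicit matrices of \cite{BDFKK} pass the square-root bottleneck for the restricted isometry property by a small power. They do not have the form \eqref{eq:model}.

A second line of work concerns deterministic sparse Fourier transforms. On cyclic groups and off the grid, the robust algorithms known to us use at least order $r^2$ samples \cite{Iwen,Akavia,LN,LSX}, in some cases with a stronger error norm than ours. Almost linear explicit bounds in the $\ell_1$ norm are known when the measurement matrix is unrestricted \cite{Indyk,BGIKS}. The closest earlier result is that of Cheraghchi and Indyk \cite{CI}, who obtained such a bound for the Walsh--Hadamard transform from lossless condensers that are linear over $\mathbb F_2$. Their method uses the many subgroups of $\mathbb F_2^d$, which have no counterpart on the circle.

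Several of our tools are borrowed. The proof of Lemma \ref{lem:iso} adapts the argument of Nisan--Wigderson \cite{NW} and Trevisan \cite{Tre}, with the weak designs of Raz, Reingold and Vadhan \cite{RRV}; see \cite{TUZ} for its use in lossless condensing. The multipliers in Lemma \ref{lem:code} are modelled on \cite{AIKPS}. Filtering into buckets and locating a frequency scale by scale are standard in randomized sparse Fourier transforms \cite{HIKP,PS}. The collision count is the one used for expander sketches \cite{BGIKS,BIR}.

\textbf{Organization:}
Section 2 describes the subspace and the algorithm. Section 3 states the main theorem. Section 4 gives consequences and lower bounds. All proofs are in Section 5, and Section 6 concludes.

\textbf{Notations and preliminaries:}
Logarithms are to base $2$. We write $e(x)=e^{2\pi\imath x}$, $\T=\mathbb R/\Z$, and $\tn{x}$ for the distance from $x$ to $\Z$. A subset of $\T$ is $\Delta$-separated if its points are at mutual distance at least $\Delta$. The entries of $\bm F$ are $e(-\nu\nu'/s)$, $0\le\nu,\nu'<s$. The symbols $\E$ and $\Pr$ refer to uniform averages over finite sets. Unnumbered constants $c,C$ are absolute.

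A \emph{source} is a pair $\vp=(\tau,\vh)\in\T\times\C^s$, and its mass is $\|\vh\|_2$. All sources of mass zero are identified and denoted by $\bm 0$. The distance between sources is
\[
d(\vp,\vp')=n^{-1/2}\|\vh\bm a_\tau^{\mathsf T}-\vh'\bm a_{\tau'}^{\mathsf T}\|_{\mathsf F}.
\]
It can be computed in $O(s)$ operations by summing a geometric series. A \emph{list} $\cP$ is a finite multiset of nonzero sources. We write $\mass(\cP)$ for its total mass and $\bm X(\cP)=\sum_{(\tau,\vh)\in\cP}\vh\bm a_\tau^{\mathsf T}$. We let $\dist(\cP,\cP')$ be the least total $d$-cost of a matching between two lists, each padded with any number of copies of $\bm 0$. This is a metric, it is subadditive under unions of lists, and
\[
\dist(\cP,\emptyset)=\mass(\cP),\qquad \|\bm X(\cP)-\bm X(\cP')\|_{\mathsf F}\le\sqrt n\,\dist(\cP,\cP').
\]
Running times count exact arithmetic operations, comparisons, roundings and evaluations of elementary functions.

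\section{Hard Thresholding via Explicit Hashing}

Let $s,r\ge1$, $n\ge4$ and $0<\Delta\le1/2$. The construction uses absolute constants $C_0\ge8$, $\varepsilon\in(0,1/20)$, $C_1\in\mathbb N$ and $C_2$, which are fixed in this order in Section 5. Put
\begin{equation}\label{eq:Theta}
q=8+\big\lceil(\log 2r)^{1/4}+\log\log n\big\rceil,\qquad \Theta=(\log n)^{C_2q^3},
\end{equation}
and suppose that
\begin{equation}\label{eq:n}
n\ge\Theta\,(sr+1/\Delta).
\end{equation}
Set
\[
Q=2^q,\quad \ell=7q+1,\quad N=\lceil C_0/\Delta\rceil,\quad m_1=\lceil \log(2r)/q\rceil,\quad m_2=C_1q^2,
\]
\[
m=1+m_1+m_2,\quad K=\lceil m/\varepsilon\rceil,\quad \zeta=\frac1{2QK},\quad k_0=\lceil\log^2n\rceil,\quad L=k_0/\zeta,\quad \delta=2^{-k_0}.
\]

\paragraph{The hash functions.}
Identify $w\in\{0,1\}^\ell$ with a pair $(\varpi,u)$, where $\varpi$ is one of the first $Q^3$ primes and $1\le u\le 2Q^4$. Define the multiplier
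\begin{equation}\label{eq:alpha}
\alpha(w)=\lfloor uN/\varpi\rfloor\in[0,Q^4N].
\end{equation}
For $i=1,\dots,m_1$ in turn, let $f_i:\{1,\dots,\ell\}\to\{1,\dots,\ell q\}$ be the lexicographically first map with
\begin{equation}\label{eq:design}
\sum_{j<i}2^{|\{x:\,f_i(x)=f_j(x)\}|}\le e^{1/q}(i-1).
\end{equation}
Such a map exists, because each term has average $(1+\frac1{\ell q})^\ell\le e^{1/q}$ over all maps.

A \emph{seed} $\sigma$ consists of a binary array $\omega\in\{0,1\}^{\ell\times\ell q}$ and $m_2$ strings $w_{m_1+1},\dots,w_{m-1}\in\{0,1\}^\ell$. Let $D$ be the number of seeds. For $1\le i\le m_1$ put $w_i=(\omega[x,f_i(x)])_{x\le\ell}$. The seed determines the vector
\[
\bm\alpha=(\alpha_0,\dots,\alpha_{m-1})=(1,\alpha(w_1),\dots,\alpha(w_{m-1})).
\]
An \emph{offset} $o\in\{0,\dots,K-1\}$ cuts $\T$ into $Q$ half-open arcs with endpoints in $\frac{o}{QK}+\frac1Q\Z$. It therefore cuts $\T^m$ into $Q^m$ boxes $I_b$. A \emph{hash} is a pair $H=(\sigma,o)$. The $i$-th \emph{digit} of $\tau$ is the arc that contains $\alpha_i\tau$. The \emph{bucket} $H(\tau)$ is the index $b$ with $\tau\bm\alpha\in I_b$.

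\paragraph{The subspace.}
Let $J=\lfloor\log(n/8)\rfloor$, $\Gamma_0=\{0,1,2,4,\dots,2^J\}$ and $\Gamma=\Gamma_0+\Gamma_0$. Define
\[
\Lambda=\{\bm v\in\Z^m:\|\bm v\|_\infty<L\},\qquad
\Omega_\sigma=\{\bm v\cdot\bm\alpha:\bm v\in\Lambda\}+\Gamma,
\]
\[
W=\max\{mLQ^4N,\ s(4L)^m|\Gamma|^2\}.
\]
For each seed and for $\nu=0,\dots,s-1$ in turn, let $T'_{\sigma,\nu}\ge0$ be the least integer such that $T'_{\sigma,\nu}+\Omega_\sigma$ misses the previous translates of $\Omega_\sigma$. Next, for each seed in turn, let $T''_\sigma$ be the least positive multiple of $W$ such that $T''_\sigma+[-W,2W]+\Gamma$ misses the corresponding sets of the previous seeds. Put $T_{\sigma,\nu}=T'_{\sigma,\nu}+T''_\sigma$.

By Lemma \ref{lem:filter}, the sets $T_{\sigma,\nu}+\Omega_\sigma$ are disjoint subsets of $\{0,\dots,n-1\}$. Let $\Omega$ be their union. We define $\bm B$ by the rule
\begin{equation}\label{eq:B}
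\text{row $j$ of $\bm B$ is row $\nu$ of $\bm F$ whenever } j\in T_{\sigma,\nu}+\Omega_\sigma .
\end{equation}
The indices outside $\Omega$ receive the rows of $\bm F$ cyclically. All entries of $\bm B$ have modulus one, and $\bm B^{\mathsf H}\bm B=n\bm I$ when $s$ divides $n$.

\paragraph{The sketch.}
Let $G$ be the multiple of $\big(\zeta\sin(\pi x/\zeta)/\sin \pi x\big)^{2k_0}$ with integral one over $\T$. It is a nonnegative trigonometric polynomial of degree less than $L$. For a fixed hash, a smoothed indicator of bucket $b$ is
\begin{equation}\label{eq:phi}
\phi_b(\tau)=\int_{I_b}\prod_{i}G(x_i-\alpha_i\tau)\,d\bm x=\sum_{\bm v\in\Lambda}c_{b,\bm v}\,e(-\tau\,\bm v\cdot\bm\alpha),
\end{equation}
where $c_{b,\bm v}=\prod_i\widehat G(v_i)\int_{I_b}e(\bm v\cdot\bm x)\,d\bm x$.

Each bucket stores a map $\vz:\Gamma\to\C^s$, with norm $\|\vz\|=\max_\gamma\|\vz[\gamma]\|_2$. The sketch of the data is
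\begin{equation}\label{eq:sketch}
\bm Y_b[\gamma]=\Big(\frac1{\sqrt s}\sum_{\bm v\in\Lambda}c_{b,\bm v}\,\bm y[T_{\sigma,\nu}+\gamma+\bm v\cdot\bm\alpha]\Big)_{0\le\nu<s}.
\end{equation}
By \eqref{eq:B} and \eqref{eq:phi}, a source $\vp=(\tau,\vh)$ contributes exactly $\phi_b(\tau)\cS(\vp)$ to $\bm Y_b$, where
\[
\cS(\vp)[\gamma]=e(-\gamma\tau)\bm U(\tau)\vh,\qquad \bm U(\tau)=s^{-1/2}\operatorname{diag}\big(e(-T_{\sigma,\nu}\tau)\big)_\nu\bm F .
\]
The matrix $\bm U(\tau)$ is unitary, so $\|\cS(\vp)\|=\|\vh\|_2$.

\paragraph{The algorithm.}
For $\gamma\in\Gamma_0$ and $I\le J$, define $\Unwrap(\vz,\gamma,I)$ as follows. Put
\[
\beta_i=-\tfrac1{2\pi}\arg\big(\vz[\gamma]^{\mathsf H}\vz[\gamma+2^i]\big),\qquad 0\le i\le I,
\]
with $\arg0=0$. Let $x_0=\beta_0$, let $x_i\in\T$ be the solution of $2^ix_i=\beta_i$ nearest to $x_{i-1}$, and return $x_I$. Ties, here and below, are broken by a fixed rule. We use four subroutines.
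\begin{itemize}
\item $\Fit(\vz)$ is the source $(x,\bm U(x)^{\mathsf H}\vz[0])$, where $x=\Unwrap(\vz,0,J)$.
\item $\Locate(\vz)=\Unwrap(\vz,\gamma^*,\lceil\log(1/\Delta)\rceil)$, where $\gamma^*$ maximizes $\|\vz[\gamma]\|_2$ over $\Gamma_0$.
\item The hard thresholding $\cT_r$ scans a list by decreasing mass. It keeps a source if it lies at distance at least $\Delta/2$ from all those already kept, and it stops once $r$ are kept.
\item For two $\Delta/2$-separated lists, $\dist_0$ is the cost of the \emph{proximity matching}. This pairs sources whose locations differ by at most $1/N$ and matches all others to $\bm0$.
\end{itemize}

\begin{algorithm}[htbp]
\caption{HT-EH}\label{alg}
\begin{algorithmic}[1]
\State Compute \eqref{eq:sketch} for all hashes and buckets, and set $\cP^0=\emptyset$.
\For{$t=0,1,2,\dots$}
\For{each hash $H$}
\State $\cQ\gets\cP^t$
\For{each bucket $b$}
\State $\vz_b\gets\bm Y_b-\sum_{\vp=(\tau,\vh)\in\cP^t}\phi_b(\tau)\cS(\vp)$\label{line:res}
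\State $\hat\vp_b\gets$ the source of $\cP^t$ in bucket $b$ within $\Delta/8$ of $\Locate(\vz_b)$, or $\bm0$ if none
\State remove $\hat\vp_b$ from $\cQ$ and insert $\Fit(\vz_b+\cS(\hat\vp_b))$
\EndFor
\State $\cP_H\gets\cT_r(\cQ)$
\EndFor
\State $\cP^{t+1}\gets$ a list $\cP_H$ minimizing $\sum_{H'}\dist_0(\cP_H,\cP_{H'})$
\EndFor
\end{algorithmic}
\end{algorithm}

Every iterate is $\Delta/2$-separated, so $\hat\vp_b$ is well defined. In the \emph{truncated} version of Algorithm \ref{alg}, line \ref{line:res} subtracts a source at $\tau$ only from the at most $2^m$ buckets whose boxes meet $\tau\bm\alpha+(-\zeta,\zeta)^m$.

\section{Main Result}

The theorem needs a single assumption.

\begin{assumption}\label{ass}
The list $\cP^\natural$ has at most $r$ sources, and their locations are $\Delta$-separated.
\end{assumption}

\begin{remark}
The vectors $\vh_k$ and their dynamic range are arbitrary. We also allow a background list $\cR$ of any length, with no separation, and an arbitrary noise vector $\bm\xi$. The data are
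\begin{equation}\label{eq:data}
\bm y=\cA\big(\bm X(\cP^\natural)+\bm X(\cR)\big)+\bm\xi .
\end{equation}
All three may be chosen with full knowledge of $\bm B$.
\end{remark}

\begin{theorem}\label{thm:main}
Let $n\ge\Theta(sr+1/\Delta)$ and let $\bm B$ be given by \eqref{eq:B}. For every $\cP^\natural$ satisfying Assumption \ref{ass} and all data of the form \eqref{eq:data}, the iterates of HT-EH satisfy
\begin{equation}\label{eq:main}
\dist(\cP^t,\cP^\natural)\le 2^{-t}\mass(\cP^\natural)+C\mass(\cR)+\Theta\sqrt r\,\|\bm\xi\|_\infty,\qquad t\ge0.
\end{equation}
The algorithm reads at most $\Theta sr$ entries of $\bm y$. Their indices, and the row of $\bm F$ assigned to each, can be found in $\Theta sr$ operations. One iteration takes at most $\Theta sr^2$ operations. The truncated version takes at most $\Theta sr\le n$ operations per iteration and satisfies \eqref{eq:main} with the additional term $Cn^{-\log n}\mass(\cP^\natural)$.
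\end{theorem}

\begin{remark}
For $r\le n$, definition \eqref{eq:Theta} and the inequality $a^{3/4}b\le a^{7/8}+b^7$ give
\begin{equation}\label{eq:size}
\log\Theta\le C(\log n)^{3/4}\log\log n,\qquad \log\Theta\le C\big[(\log 2r)^{7/8}+(\log\log n)^7\big].
\end{equation}
Thus $\Theta=n^{o(1)}$, and $n=(sr+1/\Delta)^{1+o(1)}$ samples suffice. For example, take $s=r$ and $\Delta=r^{-2}$. Theorem \ref{thm:main} needs $r^{2+o(1)}$ samples. The consecutive design and block coherence both need order $r^3$, and the bound of \cite{ZCG} for a random subspace is at least $r^4$.
\end{remark}

\begin{remark}
The error in \eqref{eq:main} is summed over the sources. For $r$ sources of unit mass, whose samples typically have size $\sqrt r$, the average error per source is small once $\|\bm\xi\|_\infty\ll\sqrt r/\Theta$. We do not prove an $\ell_2$ restricted isometry property.
\end{remark}

\section{Consequences and Optimality}

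When the sources lie on a grid, the standard convex program also succeeds with the same subspace.

\begin{theorem}\label{thm:convex}
Let $\Delta=1/M$ for an integer $M\ge2$, and assume \eqref{eq:n}. Every list of at most $r$ sources on the grid $\{k/M\}$ is the unique minimizer of $\sum_{k=0}^{M-1}\|\vh_k\|_2$ subject to $\cA(\sum_k\vh_k\bm a_{k/M}^{\mathsf T})$ agreeing with its noiseless samples on $\Omega$.
\end{theorem}

For $s=1$ the theorems concern ordinary Fourier sampling, and their content is that $\Omega$ is small. For $\bm x\in\C^M$ write $\hat{\bm x}[j]=\sum_k\bm x[k]e(-jk/M)$, and let $\bm x_r$ keep the $r$ largest entries of $\bm x$.

\begin{corollary}\label{cor:dft}
Let $M\ge4$, $1\le r\le M$ and $\Theta'=\exp\big(C[(\log2r)^{7/8}+(\log\log M)^7]\big)$. In $r\Theta'$ operations one can deterministically list a set of at most $r\Theta'$ frequencies in $\Z_M$ with the following properties.
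\begin{enumerate}
\item[(a)] Every $r$-sparse $\bm x$ is the unique vector of least $\ell_1$ norm with its Fourier coefficients on this set.
\item[(b)] For every $\bm x\in\C^M$, a deterministic algorithm that reads only these coefficients finds, in $r\Theta'$ operations, an $r$-sparse $\bm x'$ with
\[
\|\bm x'-\bm x\|_1\le C\|\bm x-\bm x_r\|_1+M^{-\log M}\|\bm x\|_1 .
\]
\end{enumerate}
\end{corollary}

For $r\ge M^{c}$ the number of samples and the running time are both $r^{1+o(1)}$, and $M$ may be prime. The next result shows that each of $sr$, $1/\Delta$ and $\sqrt r$ is needed in Theorem \ref{thm:main}, even for random subspaces.

\begin{proposition}\label{prop:lower}
Let $\bm B\in\C^{n\times s}$ be any matrix with entries of modulus one, and let $r\Delta\le1$. If $n<sr$, exact recovery under Assumption \ref{ass} is impossible. For any $n\ge2$ and $\eta>0$, the worst-case error in $\dist$ of any estimator, under Assumption \ref{ass} with $\cR=\emptyset$ and $\|\bm\xi\|_\infty\le\eta$, is at least
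\[
\frac\eta2\max\Big\{c\sqrt{r/\log n},\ (\pi n\Delta)^{1-r}\Big\}.
\]
\end{proposition}

\section{Proof of Main Result}

The proof uses five lemmas, which are proved after the theorem. The first says that the digits form a good code.

\begin{lemma}\label{lem:code}
If $\theta$ is real and $1/N\le|\theta|\le1/Q$, then $\Pr_w\big[\tn{\alpha(w)\theta}<1/Q\big]\le15/Q$.
\end{lemma}

The second is the key step. It holds for all separated sets, although there are only $2^{O(q^3)}$ seeds.

\begin{lemma}\label{lem:iso}
Let $C_1$ be large enough in terms of $\varepsilon$. Fix an offset and a $1/N$-separated set $S\subset\T$ with $|S|\le2r$. On average over the seeds, at most $\varepsilon|S|$ points of $S$ share their bucket with another point of $S$.
\end{lemma}

Call $\tau$ \emph{interior} for a hash if every $\alpha_i\tau$ is at distance at least $\zeta$ from the endpoints of the arcs.

\begin{lemma}\label{lem:filter}
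Let $C_2$ be large enough in terms of $C_0,\varepsilon,C_1$. Then $16N\le n$, $\delta\le\varepsilon$, and the sets $T_{\sigma,\nu}+\Omega_\sigma$ are disjoint subsets of $\{0,\dots,n-1\}$. For every hash, $\phi_b\ge0$ and $\sum_b\phi_b=1$. Moreover:
\begin{enumerate}
\item[(a)] For every seed and every $\tau$, the point $\tau$ is interior for at least a fraction $1-\varepsilon$ of the offsets. If $\tau$ is interior and $\tn{\tau'-\tau}<1/n$, then $H(\tau')=H(\tau)$.
\item[(b)] The sum of $\phi_b(\tau)$ over the boxes that miss $\tau\bm\alpha+(-\zeta,\zeta)^m$ is at most $\delta$. In particular, $\phi_{H(\tau)}(\tau)\ge1-\varepsilon$ for interior $\tau$.
\item[(c)] $\sum_b|\phi_b(\tau)-\phi_b(\tau')|\le\varepsilon n\tn{\tau-\tau'}$.
\item[(d)] The contributions $\bm\eta_b$ of $\cR$ and $\bm\xi$ to $\bm Y_b$ satisfy
\[
\sum_b\|\bm\eta_b\|\le\mathcal E:=\mass(\cR)+|\Gamma|(2L)^{m/2}\|\bm\xi\|_\infty .
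\]
\end{enumerate}
\end{lemma}

The last two lemmas concern the subroutines. Their constants do not depend on $\varepsilon$.

\begin{lemma}\label{lem:bucket}
There are absolute constants $c_0>0$ and $C_0$ such that the following holds for all sources $\vp=(\tau,\vh)$ and $\vp'=(\tau',\vh')$. Put $\vartheta=\min\{1,n\tn{\tau-\tau'}\}$.
\begin{enumerate}
\item[(a)] The quantities
\[
d(\vp,\vp'),\quad \|\vh-\vh'\|_2+\vartheta\|\vh\|_2,\quad \|\cS(\vp)-\cS(\vp')\|,\quad \max_{\gamma\in\Gamma_0}\|\cS(\vp)[\gamma]-\cS(\vp')[\gamma]\|_2
\]
agree up to absolute constant factors. In particular, $\|\vh\|_2+\|\vh'\|_2\le Cd(\vp,\vp')$ if $\tn{\tau-\tau'}\ge1/n$.
\item[(b)] $d(\Fit(\vz),\vp)\le C\|\vz-\cS(\vp)\|$ for every $\vz$.
\item[(c)] If $\tn{\tau-\tau'}\le1/N$ and $\|\vz-\cS(\vp)+\cS(\vp')\|<c_0d(\vp,\vp')$, then $\tn{\Locate(\vz)-\tau'}\le\Delta/8$. Here one of $\vh,\vh'$ may be zero.
\end{enumerate}
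\end{lemma}

\begin{lemma}\label{lem:list}
For $\Delta/2$-separated lists, $\dist\le\dist_0\le C\dist$. Under Assumption \ref{ass}, every list $\cQ$ satisfies $\dist(\cT_r(\cQ),\cP^\natural)\le C\dist(\cQ,\cP^\natural)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $t$ and put $E=\dist(\cP^t,\cP^\natural)$. The proximity matching splits the sources of $\cP^\natural$ and $\cP^t$ into at most $2r$ \emph{items}. An item is a true source, an estimated source, or a pair consisting of one of each. Order the items by their matching costs $\lambda_1\ge\lambda_2\ge\cdots$. Lemma \ref{lem:list} gives $\sum_i\lambda_i\le CE$. Locations in different items are at least $1/N$ apart.

\emph{Step 1: most of the error lies in clean items.}
Call an item \emph{clean} for a hash if its locations are interior and it shares no bucket with an earlier item. Different clean items occupy different buckets. Let $V_H$ be the total cost of the items that are not clean.

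Let $\pi_i$ be the fraction of hashes for which item $i$ shares a bucket with an earlier item. Fix $k$, and choose one location uniformly and independently from each of the first $k$ items. The chosen set is $1/N$-separated. Any given collision between two of these items survives the choice with probability at least $1/4$. Hence Lemma \ref{lem:iso} gives $\sum_{i\le k}\pi_i\le4\varepsilon k$. Summation by parts gives $\sum_i\pi_i\lambda_i\le4\varepsilon\sum_i\lambda_i$. Together with Lemma \ref{lem:filter}(a),
\begin{equation}\label{eq:V}
\E_HV_H\le6\varepsilon\sum_i\lambda_i\le C\varepsilon E .
\end{equation}

\emph{Step 2: the residuals.}
Fix a hash. Let $\vp_b^\circ$ be the true source of a clean item in bucket $b$, and let $\hat\vp_b^\circ$ be the estimated source of a clean item in bucket $b$. Each is $\bm0$ if there is none. If both are nonzero, they belong to the same item. Put
\[
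\rho_b=\|\vz_b-\cS(\vp_b^\circ)+\cS(\hat\vp_b^\circ)\|.
\]
We claim that
\begin{equation}\label{eq:rho}
\sum_b\rho_b\le CV_H+C\varepsilon E+\mathcal E .
\end{equation}

Consider first a pair $\vp=(\tau,\vh)$, $\hat\vp=(\hat\tau,\hat\vh)$ of cost $\lambda$ with $\tn{\tau-\hat\tau}<1/n$. Its contribution to $\vz_b$ is
\[
\phi_b(\hat\tau)\big(\cS(\vp)-\cS(\hat\vp)\big)+\big(\phi_b(\tau)-\phi_b(\hat\tau)\big)\cS(\vp).
\]
By Lemmas \ref{lem:filter}(c) and \ref{lem:bucket}(a), the norms of the first terms sum to at most $C\lambda$, and those of the second terms to at most $C\varepsilon\lambda$. If the pair is clean, both sources lie in one bucket, where $\phi_b(\hat\tau)\ge1-\varepsilon$. Replacing $\phi_b(\hat\tau)$ by the indicator of that bucket then changes the first terms by at most $C\varepsilon\lambda$ in total norm.

In any other item of cost $\lambda$, each source has mass at most $C\lambda$ by Lemma \ref{lem:bucket}(a). Its contributions therefore have total norm at most $C\lambda$. If the item is clean, replacing the filters by indicators again costs at most $C\varepsilon\lambda$. Summing over the items and using Lemma \ref{lem:filter}(d) proves \eqref{eq:rho}.

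\emph{Step 3: the update for one hash.}
Let $\cP^\circ$ be obtained from $\cP^t$ by removing $\hat\vp^\circ_b$ and inserting $\vp^\circ_b$ for every $b$. This corrects all clean items, so $\dist(\cP^\circ,\cP^\natural)\le V_H$. The algorithm instead removes $\hat\vp_b$ and inserts $\vp_b=\Fit(\vz_b+\cS(\hat\vp_b))$. Both operations act on the part of $\cP^t$ in bucket $b$. Let $\chi_b$ be the distance between their results, so that $\dist(\cQ,\cP^\circ)\le\sum_b\chi_b$. There are three cases.
\begin{itemize}
\item Suppose $\rho_b\ge c_0d(\vp_b^\circ,\hat\vp_b^\circ)$. Then $\|\vz_b\|\le C\rho_b$, and Lemma \ref{lem:bucket}(b) gives $d(\vp_b,\hat\vp_b)\le C\rho_b$. Both operations move the list by at most $C\rho_b$, so $\chi_b\le C\rho_b$.
\item Suppose $\rho_b<c_0d(\vp_b^\circ,\hat\vp_b^\circ)$ and $\hat\vp_b^\circ\ne\bm0$. Lemma \ref{lem:bucket}(c) gives $\hat\vp_b=\hat\vp_b^\circ$. Then $\chi_b\le d(\vp_b,\vp_b^\circ)\le C\rho_b$ by Lemma \ref{lem:bucket}(b).
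\item Suppose $\rho_b<c_0d(\vp_b^\circ,\hat\vp_b^\circ)$ and $\hat\vp_b^\circ=\bm0$. Lemma \ref{lem:bucket}(b) gives $\chi_b\le C\rho_b+Cd(\hat\vp_b,\bm0)$. If $\hat\vp_b\neq\bm0$, then by Lemma \ref{lem:bucket}(c) its location is within $\Delta/4$ of that of $\vp_b^\circ$. It is therefore too far from every other true source to be paired with it. It does not belong to a clean item, since $\hat\vp^\circ_b=\bm0$, so it is not paired with $\vp_b^\circ$ either. Thus $\hat\vp_b$ is an item by itself, of cost $d(\hat\vp_b,\bm0)$, and it is not clean. Each such item is charged in only one bucket.
\end{itemize}
It follows that $\sum_b\chi_b\le C\sum_b\rho_b+CV_H$. Now \eqref{eq:V}, \eqref{eq:rho} and Lemma \ref{lem:list} give
\begin{equation}\label{eq:avg}
\bar E:=\E_H\dist(\cP_H,\cP^\natural)\le C\varepsilon E+C\mathcal E .
\end{equation}

\emph{Step 4: selection.}
By the triangle inequality, the choice of $\cP^{t+1}$ and Lemma \ref{lem:list},
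\[
\dist(\cP^{t+1},\cP^\natural)\le\E_{H'}\dist_0(\cP^{t+1},\cP_{H'})+\bar E
\le\E_{H,H'}\dist_0(\cP_H,\cP_{H'})+\bar E\le C\bar E .
\]
None of these constants depends on $\varepsilon$. For small enough $\varepsilon$ we obtain
\[
\dist(\cP^{t+1},\cP^\natural)\le\tfrac12\dist(\cP^t,\cP^\natural)+C\mathcal E .
\]
Iterating and using \eqref{eq:sizes} below proves \eqref{eq:main}.

By Lemma \ref{lem:filter}(b), truncation changes the residuals by a total norm of at most
\[
\delta\mass(\cP^t)\le\varepsilon E+\delta\mass(\cP^\natural).
\]
The same argument then applies with $\mathcal E+\delta\mass(\cP^\natural)$ in place of $\mathcal E$, and $\delta\le n^{-\log n}$.

\emph{Step 5: cost.}
We use \eqref{eq:sizes} and suppress factors $(\log n)^{O(q^3)}$, which $\Theta$ absorbs. The number of hashes is such a factor. So is the cost of finding the primes, the maps $f_i$ and the numbers $T''_\sigma$.

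The $T'_{\sigma,\nu}$ are found by marking forbidden values in an array of length $s(4L)^m|\Gamma|^2$. This costs $sr$, and $|\Omega|$ obeys the same bound. The coefficients $c_{b,\bm v}$ are products over the $m$ coordinates, so \eqref{eq:sketch} can be computed one coordinate at a time, again at cost $sr$. Line \ref{line:res} costs $sr^2$ over all buckets, and $sr$ after truncation. With sorted lists, all remaining steps cost $sr$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:code}}

Put $U=2Q^4$ and $\beta=N\theta/\varpi$. The $k$-th prime is less than $2k\ln k$ for $k\ge3$, and $Q\ge256$. Hence $\varpi\le Q^4$.

Call $\varpi$ bad if $\tn{v\beta}<1/U$ for some integer $1\le v\le Q$. In that case $vN\theta$ is at distance less than $\varpi/U\le1/2$ from a multiple of $\varpi$. So $\varpi$ divides the integer nearest to $vN\theta$. Since $1\le|vN\theta|\le N$, this integer is nonzero and has at most $\log N\le\log n\le Q$ prime factors. Thus at most $Q^2$ of the $Q^3$ primes are bad.

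Suppose $\varpi$ is not bad. Dirichlet's theorem gives coprime integers $a,v$ with $1\le v\le U$ and $|v\beta-a|<1/U$. Necessarily $v>Q$. As $u$ runs through $v$ consecutive integers, the points $u\beta$ lie within $1/v$ of distinct points of a translate of $\frac1v\Z/\Z$. At most $4v/Q+3\le7v/Q$ of them satisfy $\tn{u\beta}<2/Q$. At most $2U/v$ such runs cover $\{1,\dots,U\}$, so this inequality holds for at most a fraction $14/Q$ of all $u$.

Finally, $|\alpha(w)\theta-u\beta|\le|\theta|\le1/Q$. Hence $\tn{\alpha(w)\theta}<1/Q$ implies $\tn{u\beta}<2/Q$, and the total probability is at most $1/Q+14/Q$. \qed

\subsection{Proof of Lemma \ref{lem:iso}}

The digit with index $0$ does not depend on the seed. Splitting $S$ according to this digit, we may assume that $S$ lies in an arc of length $1/Q$. By Lemma \ref{lem:code}, for distinct $\tau,\tau'\in S$, the points $\alpha(w)\tau$ and $\alpha(w)\tau'$ fall in the same arc for at most a fraction $15/Q$ of the strings $w$.

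Choose $\tau\in S$ and the seed uniformly and independently. Let $S_i$ be the set of points of $S$ whose digits $1,\dots,i$ agree with those of $\tau$, with $S_0=S$. Write $|S|=Q^{h}$, so that $h\le m_1$ and $h\le q^3$. Put $k=\lfloor e^{-1/q}h\rfloor$. We claim that
\begin{equation}\label{eq:ratio}
\E\,\frac{|S_i|}{|S_{i-1}|}\le\frac{16}Q,\qquad 1\le i\le k .
\end{equation}

Fix all entries of $\omega$ other than the $\ell$ entries that form $w_i$. As $w_i$ varies, the string $w_j$ with $j<i$ takes $2^{|\{x:f_i(x)=f_j(x)\}|}$ values. By \eqref{eq:design}, at most $e^{1/q}(i-1)\le h-1$ strings arise in this way. Partition $S$ by recording, for each point $x$, the arcs that contain $\alpha(w)x$ for all these strings $w$. The resulting partition $\mathcal V$ has at most $Q^{h-1}=|S|/Q$ cells and does not depend on $w_i$. For every value of $w_i$, it refines the partition $\mathcal U$ given by digits $1,\dots,i-1$.

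For a nonempty $V\subset S$, let $V_a$ be the set of its points with $i$-th digit $a$, and put
\[
g(V)=\frac1{|V|}\sum_a|V_a|^2 .
\]
By the Cauchy--Schwarz inequality, $g$ is subadditive on disjoint unions. Therefore
\[
\E_\tau\frac{|S_i|}{|S_{i-1}|}=\frac1{|S|}\sum_{V\in\mathcal U}g(V)\le\frac1{|S|}\sum_{V\in\mathcal V}g(V).
\]
The sum $\sum_a|V_a|^2$ counts ordered pairs with the same $i$-th digit. Hence $\E_{w_i}g(V)\le1+15|V|/Q$ for each $V\in\mathcal V$. Summing over the cells proves \eqref{eq:ratio}.

If $k\ge1$, the inequality of arithmetic and geometric means now gives $\E(|S_k|/|S|)^{1/k}\le16/Q$. By Markov's inequality, with probability at least $1-\varepsilon/2$,
\[
|S_k|\le Q^{h-k}(32/\varepsilon)^k\le Q^{q^2+1}(32/\varepsilon)^{q^3}\le(128/\varepsilon)^{q^3}.
\]
Here we used $h-k\le h/q+1$. For $k=0$ the same bound holds trivially.

The last $m_2$ strings are independent of each other and of $(\tau,\omega)$. A given point of $S_k\setminus\{\tau\}$ agrees with $\tau$ on all the corresponding digits with probability at most
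\[
(15/Q)^{m_2}\le Q^{-m_2/2}=2^{-C_1q^3/2}.
\]
Choose $C_1\ge4\log(128/\varepsilon)$. When $S_k$ obeys the bound above, the probability that any such point survives is at most $(\varepsilon/128)^{q^3}\le\varepsilon/2$. Thus $\tau$ is alone in its bucket with probability at least $1-\varepsilon$. \qed

\subsection{Proof of Lemma \ref{lem:filter}}

By \eqref{eq:n} we have $r\le n$, so $q=O(\log n)$. Also $m=O(q^3)$, $|\Gamma|\le\log^2n$, $L\le Q(\log n)^{O(1)}$ and $Q^m\le2rQ^{m_2+2}$. It follows that
\begin{equation}\label{eq:sizes}
\begin{gathered}
DK=2^{\ell^2q+\ell m_2}K=2^{O(q^3)},\qquad (4L)^m\le r(\log n)^{O(q^3)},\\
W\le(sr+1/\Delta)(\log n)^{O(q^3)} .
\end{gathered}
\end{equation}
The implied constants do not depend on $C_2$. For large $C_2$, condition \eqref{eq:n} therefore gives
\[
(7D|\Gamma|^2+2)W\le n/2,\qquad 2\pi W\le\varepsilon n,\qquad 16N\le n,\qquad \delta\le\varepsilon .
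\]

Each earlier translate excludes at most $|\Omega_\sigma-\Omega_\sigma|\le(4L)^m|\Gamma|^2$ values of $T'_{\sigma,\nu}$. Hence $T'_{\sigma,\nu}<s(4L)^m|\Gamma|^2\le W$. Since $|\bm v\cdot\bm\alpha|\le W$ for $\bm v\in\Lambda$,
\[
T'_{\sigma,\nu}+\Omega_\sigma\subset[-W,2W]+\Gamma .
\]
This proves disjointness. Each earlier seed excludes at most $7|\Gamma|^2$ multiples of $W$, so $W\le T''_\sigma\le7D|\Gamma|^2W$. As $\Gamma\subset[0,n/4]$, all the sets lie in $[0,3n/4]$.

The function $\prod_iG(x_i-\alpha_i\tau)$ is a probability density on $\T^m$. Thus $\phi_b\ge0$ and $\sum_b\phi_b=1$.

(a) The endpoints for all offsets form a grid of spacing $2\zeta$, and each grid point belongs to one offset. So each $\alpha_i\tau$ rules out at most one offset, and $m/K\le\varepsilon$. If $\tn{\tau-\tau'}<1/n$, then $\tn{\alpha_i(\tau-\tau')}\le Q^4N/n<1/L\le\zeta$.

(b) Before normalization, $G$ equals $1$ at the origin and is at most $4^{-k_0}$ where $\tn x\ge\zeta$. It has fewer than $2L$ Fourier coefficients, each bounded by its integral. Hence that integral is at least $1/(2L)$. The mass of the product density outside the cube is therefore at most $2mL4^{-k_0}\le n4^{-k_0}\le\delta$.

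(c) The sum is at most the $L^1$ distance between the two product densities. This is at most $\|G'\|_{L^1}\sum_i\alpha_i\tn{\tau-\tau'}$. Bernstein's inequality gives $\|G'\|_{L^1}\le2\pi L$, and $2\pi L\sum_i\alpha_i\le2\pi W\le\varepsilon n$.

(d) The list $\cR$ contributes at most $\mass(\cR)$. For the noise, fix $\gamma$ and put
\[
\bm\xi_{\bm v}=s^{-1/2}\big(\bm\xi[T_{\sigma,\nu}+\gamma+\bm v\cdot\bm\alpha]\big)_\nu,\qquad
\bm P(\bm x)=\sum_{\bm v\in\Lambda}\Big(\prod_i\widehat G(v_i)\Big)e(\bm v\cdot\bm x)\,\bm\xi_{\bm v}.
\]
The noise contributes $\int_{I_b}\bm P$ to $\bm Y_b[\gamma]$. We have $\|\bm\xi_{\bm v}\|_2\le\|\bm\xi\|_\infty$ and $|\widehat G|\le1$, so Parseval's identity gives
\[
\sum_b\Big\|\int_{I_b}\bm P\Big\|_2\le\|\bm P\|_{L^2}\le(2L)^{m/2}\|\bm\xi\|_\infty .
\]
Summing over $\gamma$ finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:bucket}}

Put $\theta=\tn{\tau-\tau'}$.

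(a) For $0\le j<n$ we have $|e(j\tau)-e(j\tau')|\le2\pi\vartheta$. So the other three quantities are at most $2\pi$ times the second.

For the converse, let $\varrho=|\bm a_{\tau'}^{\mathsf H}\bm a_\tau|/n$. If $n\theta\ge1$, then $\varrho\le1/(2n\theta)\le1/2$. If $n\theta<1$, then
\[
1-\varrho^2=\frac2{n^2}\sum_{j,j'}\sin^2\big(\pi(j-j')\theta\big)\ge c(n\theta)^2,
\]
as the terms with $|j-j'|\le n/2$ show. Projecting the rows orthogonally to $\bm a_{\tau'}$ gives
\[
d(\vp,\vp')\ge\sqrt{1-\varrho^2}\,\|\vh\|_2\ge c\vartheta\|\vh\|_2 .
\]
The triangle inequality gives $\|\vh-\vh'\|_2\le d(\vp,\vp')+2\pi\vartheta\|\vh\|_2$. So the first two quantities are comparable.

Next let $\vz^\circ=\cS(\vp)-\cS(\vp')$. For $\gamma,\gamma'\in\Gamma_0$,
\begin{equation}\label{eq:shift}
\big\|\vz^\circ[\gamma+\gamma']-e(-\gamma'\tau')\vz^\circ[\gamma]\big\|_2=|e(\gamma'\theta)-1|\,\|\vh\|_2 .
\end{equation}
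Take $\gamma=0$, and let $\gamma'$ be the largest power of two not exceeding $\min\{2^J,1/(2\theta)\}$. Then $\vartheta/16\le\gamma'\theta\le1/2$. Hence $\vartheta\|\vh\|_2\le C\max_{\gamma\in\Gamma_0}\|\vz^\circ[\gamma]\|_2$. Also $\|\vh-\vh'\|_2\le\|\vz^\circ[0]\|_2+2\pi\vartheta\|\vh\|_2$, because $\|\bm U(\tau)-\bm U(\tau')\|\le2\pi\vartheta$. This proves (a).

For (b) and (c) we need one property of $\Unwrap$. Suppose that $\vz[\gamma]\ne0$, $a\le1/2$, and
\[
\|\vz[\gamma+2^i]-e(-2^ix)\vz[\gamma]\|_2\le a\|\vz[\gamma]\|_2\qquad(0\le i\le I).
\]
Then
\begin{equation}\label{eq:unwrap}
\tn{\Unwrap(\vz,\gamma,I)-x}\le2^{-I}a/4 .
\end{equation}
Indeed, $\tn{\beta_i-2^ix}\le(\arcsin a)/2\pi\le a/4$. So one solution of $2^ix_i=\beta_i$ lies within $2^{-i}a/4$ of $x$. By induction it lies within $\frac38 2^{-i}$ of $x_{i-1}$. The solutions are $2^{-i}$ apart, so this is the one chosen.

(b) Let $\rho=\|\vz-\cS(\vp)\|$. If $\|\vh\|_2\le5\rho$, then $d(\Fit(\vz),\vp)\le\|\vz[0]\|_2+\|\vh\|_2\le11\rho$. Otherwise $\|\vz[0]\|_2\ge\frac45\|\vh\|_2$, and \eqref{eq:unwrap} applies at the point $\tau$ with $a=2\rho/\|\vz[0]\|_2\le1/2$. Since $2^J\ge n/16$, the fitted location $x$ satisfies $n\tn{x-\tau}\|\vh\|_2\le C\rho$. The fitted vector differs from $\vh$ by at most $\rho+2\pi n\tn{x-\tau}\|\vh\|_2\le C\rho$. Now apply (a).

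(c) Write $d=d(\vp,\vp')$ and $I=\lceil\log(1/\Delta)\rceil$. Then $2^I\le2/\Delta\le N\le 2^J$. For small $c_0$, part (a) gives $\|\vz[\gamma^*]\|_2\ge cd$. Since $\theta\le1/N$ and $N\le n$, we have $\theta\le\vartheta/N$. By \eqref{eq:shift} and (a), for $i\le I$,
\[
\|\vz[\gamma^*+2^i]-e(-2^i\tau')\vz[\gamma^*]\|_2\le2c_0d+\frac{4\pi}{\Delta N}\vartheta\|\vh\|_2\le\Big(2c_0+\frac C{C_0}\Big)d .
\]
For small $c_0$ and large $C_0$ this is at most $\frac12\|\vz[\gamma^*]\|_2$. The claim follows from \eqref{eq:unwrap}. \qed

\subsection{Proof of Lemma \ref{lem:list}}

Clearly $\dist\le\dist_0$. Take an optimal matching and break every pair whose locations are more than $1/N$ apart. By Lemma \ref{lem:bucket}(a), the cost grows by at most a constant factor. The remaining pairs belong to the proximity matching. Adding its other pairs does not increase the cost, by the triangle inequality. This proves the first claim.

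For the second, fix an optimal matching of $\cQ$ with $\cP^\natural$. Call a source of $\cQ$ good if it is matched to a true source located within $\Delta/4$ of it, and bad otherwise. By Lemma \ref{lem:bucket}(a), the bad sources have total mass $\mu\le C\dist(\cQ,\cP^\natural)$. There are at most $r$ good sources, and they are $\Delta/2$-separated.

A good source can be discarded for two reasons. First, it may lie at distance less than $\Delta/2$ from a kept source of at least the same mass. That source is bad, and it blocks at most two good sources. The good mass lost in this way is at most $2\mu$.

Second, the scan may stop before reaching it. Then $r$ sources have been kept, so the kept bad sources are at least as numerous as the unscanned good ones. Each of them is at least as heavy as every unscanned source. The good mass lost in this way is at most $\mu$.

Altogether $\cT_r$ discards mass at most $4\mu$, and the triangle inequality finishes the proof. \qed

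\subsection{Proofs for Section 4}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Let $(\vh_k)_{k<M}$ be a nonzero array whose samples vanish on $\Omega$, and put $\mu=\sum_k\|\vh_k\|_2$. Sort the indices by decreasing $\|\vh_k\|_2$ and cut them into consecutive groups $S_0,S_1,\dots$ of size $r$; the last may be smaller. Let $\mu_i$ be the mass of $S_i$.

For a hash, put $\bm u_k=\bm U(k/M)\vh_k$ and $\vz_b=\sum_{H(k/M)=b}\bm u_k$. The sketch vanishes, so $\sum_k\phi_b(k/M)\bm u_k=0$ for every $b$. Lemma \ref{lem:filter}(a,b) then gives $\E_H\sum_b\|\vz_b\|_2\le4\varepsilon\mu$.

Let $V_H$ be the mass of the indices that share a bucket with an earlier index belonging to $S_0$. In a bucket that meets $S_0$, the mass of the first index is at most $\|\vz_b\|_2$ plus the mass of the others. Therefore
\[
\mu_0\le\sum_b\|\vz_b\|_2+2V_H .
\]
By Lemma \ref{lem:iso} and summation by parts, $S_0$ contributes at most $\varepsilon\mu_0$ to $\E_HV_H$. For $i\ge1$, apply Lemma \ref{lem:iso} to $S_0\cup S_i$. It shows that $S_i$ contributes at most $2\varepsilon r\cdot\mu_{i-1}/r$. Hence $\E_HV_H\le3\varepsilon\mu$, and $\mu_0\le10\varepsilon\mu<\mu/2$.

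So every nonzero null array has less than half of its mass on any $r$ indices. Adding it to an array supported on $r$ indices strictly increases the objective.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dft}]
Take $s=1$, $\Delta=1/M$ and $n=\max\{M^2,n_0\}$, where $n_0$ is a large absolute constant. Then \eqref{eq:n} holds by \eqref{eq:size}. The samples are $\bm y[j]=\hat{\bm x}[j\bmod M]$, so we use the set $\Omega\bmod M$. Part (a) is Theorem \ref{thm:convex}.

For (b), regard the entries of $\bm x_r$ as $\cP^\natural$ and the other entries as $\cR$. Run $k_0$ truncated iterations and round the output locations to the grid. Consider an optimal matching of the output with $\cP^\natural$. A pair at distance less than $1/n$ is rounded to the correct grid point. By Lemma \ref{lem:bucket}(a), its amplitude error is at most $C$ times its cost, and the masses in any other pair obey the same bound. Thus $\|\bm x'-\bm x_r\|_1\le C\dist(\cP^{k_0},\cP^\natural)$. Theorem \ref{thm:main} and \eqref{eq:size} give the claim.
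\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Place the sources at $\tau_k=k\Delta$, $0\le k<r$. The map from $(\vh_k)$ to $\bm y$ is linear from $\C^{sr}$ to $\C^n$, so it is not injective if $n<sr$.

Now let $\vh_k$ be $d_k$ times the first basis vector. The noiseless samples have moduli $|\sum_kd_ke(-jk\Delta)|$. If these are all at most $\eta$, then $\bm y=0$ is consistent with both this list and the empty list. Any estimator has error at least $\frac12\sum_k|d_k|$ on one of the two.

By Hoeffding's inequality and a union bound, some choice of signs makes $d_k=\pm c\eta/\sqrt{r\log n}$ admissible. The choice
\[
d_k=(-1)^k\binom{r-1}k\eta\,(2\pi n\Delta)^{1-r}
\]
is also admissible, because $|1-e(-j\Delta)|\le2\pi n\Delta$. These two choices give the two bounds.
\end{proof}

\section{Conclusion}

Stable blind super-resolution with almost linear sample complexity does not require a random subspace. One explicit ordering of the rows of a DFT matrix serves all separated configurations, and a deterministic thresholding method recovers them at a linear rate. The result is asymptotic: $\Theta$ is far too large at practical sizes, and we report no experiments. It remains open whether an explicit subspace can achieve polylogarithmic overhead, separation $O(1/n)$, or an $\ell_2$ restricted isometry at this sample size.

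\end{document}
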